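# THE WORST-CASE ERROR OF THE GAUSSIAN DISCRIMINANT FOR A GIVEN COVARIANCE MISMATCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For two nonsingular Gaussian classes with equal priors, we find the largest probability of error compatible with a given Chernoff information and a given bound $\varepsilon$ on the absolute logarithms of the covariance ratios. The maximum over all dimensions is attained in dimension two. It follows that the worst-case error of Jones's asymptotic formula is $c_*\varepsilon+O(\varepsilon^2)$, with an explicit constant $c_*\approx0.0498$. We also give necessary and sufficient conditions for that formula to hold, in both the absolute and the relative sense.

## I. INTRODUCTION

Suppose two equally likely classes have distinct nonsingular normal densities $p_1,p_2$ on $\mathbb R^n$. After an affine change of variables, $p_1=N(d,I)$ and $p_2=N(0,\operatorname{diag}\lambda_k)$. The optimal rule uses the sign of $h=\log(p_2/p_1)$, and its probability of error is $P=\frac12\int\min(p_1,p_2)$. With $D_k=(1-s)\lambda_k+s$, put

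$$F(s)=-\log\int p_1^{1-s}p_2^{s}=\frac12\sum_{k=1}^n\Big[\log D_k-(1-s)\log\lambda_k+\frac{s(1-s)d_k^2}{D_k}\Big].\tag{1}$$

The Chernoff information is $C=\max_{[0,1]}F$, the Bhattacharyya distance is $B=F(\frac12)$, and the divergence is $J=F'(0)-F'(1)$. Let $Q$ be the standard normal upper tail. Throughout,

$$|\log\lambda_k|\le\varepsilon\ \text{ for all }k,\qquad \kappa=\cosh(\varepsilon/2),\qquad\delta=\tanh(\varepsilon/2).$$

Jones [1] proved that $P-Q(\sqrt J/2)\to0$ along any sequence of problems with $\varepsilon\to0$, whatever the dimensions. His proof gives no rate. In this note we solve the extremal problem behind his theorem. For $C\ge\log\kappa$ we show that

$$P\le\frac1\pi\int_0^{\arcsin(1/\kappa)}\exp\Big(-\frac{C-\log\kappa}{\cos^2\chi}\Big)\,d\chi,\tag{2}$$

and that equality is attained for every such $C$ and $\varepsilon$. From this we obtain the best constant in Jones's theorem:

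$$\sup\big|P-Q(\sqrt J/2)\big|=c_*\varepsilon+O(\varepsilon^2),\qquad c_*\approx0.0498.\tag{3}$$

The supremum is over all dimensions, means and admissible $\lambda_k$. We then find, for each individual problem with $\varepsilon\le1$, the order of the relative error of his formula. In particular, $P/Q(\sqrt J/2)\to1$ along a sequence of problems if and only if

$$W=\sum_k\big[(\log\lambda_k)^4+d_k^2(\log\lambda_k)^2\big]\to0.\tag{4}$$

Marill and Green [2] and Hjort [3] compared the error with such distance measures numerically. Aoshima and Yata [4] give normal approximations, with $o(1)$ remainders, to the error rates of high-dimensional quadratic classifiers. The total variation distance $1-2P$ is estimated up to constant factors in [5] and [6], and approximated by an algorithm in [7]. These results do not yield (2), (3) or (4). Our point is the exact dependence on $\varepsilon$.

Several of the tools are borrowed. Contour integration for Gaussian quadratic forms is classical (see Rice [8]). The curve we integrate along is the "spine" studied by Kwaśnicki [9], and for equal covariances our integral reduces to Craig's formula for $Q$ [10]. We also use the harmonic measure argument of Löwner's lemma and the Edmundson–Madansky two-point bound for convex functions. Theorem 3 is similar in spirit to the optimal fourth moment theorem of Nourdin and Peccati [11].

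## II. ELEMENTARY INEQUALITIES FOR THE CHERNOFF FUNCTION

Let $H$ be the open upper half-plane. Formula (1), with principal logarithms, extends $F$ to $H$. The substitution $w=s/(1-s)$ maps $H$ onto $H$ and $(0,1)$ onto $(0,\infty)$.

Let $\mu_k$ have density $|\lambda-1|/(2\lambda)$ between $1$ and $\lambda_k$, together with an atom of mass $d_k^2/2$ at $\lambda_k$. We call $\mu=\sum\mu_k$ the *measure of the problem*. Differentiating the first two terms of (1) in $\lambda_k$ shows that

$$F(s)=G_\mu(w):=\int\frac{w}{(w+1)(w+\lambda)}\,\mu(d\lambda).\tag{5}$$

For any finite positive measure $\mu$ on $[e^{-\varepsilon},e^\varepsilon]$, write $C(\mu)=\max_{x>0}G_\mu(x)$. This functional is monotone, subadditive and continuous in total variation.

On the positive axis the kernel in (5) increases up to $w=\sqrt\lambda$, where it equals $(1+\sqrt\lambda)^{-2}$, and then decreases. Hence

$$J=\int\frac{1+\lambda}{\lambda}\,d\mu,\qquad B=\int\frac{d\mu}{2(1+\lambda)},\qquad C\le\int\frac{d\mu}{(1+\sqrt\lambda)^2}\le\int\frac{d\mu}{4\sqrt\lambda}.$$

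Comparing integrands gives

$$B\le C\le J/8\le\kappa^2B,\tag{6}$$

$$\int\frac{(\sqrt\lambda-1)^2}{8\lambda}\,d\mu\le\frac J8-C\le\int\frac{(\lambda-1)^2}{8\lambda(1+\lambda)}\,d\mu.\tag{7}$$

Now let $w=\rho e^{2i\varphi}$ with $0<\varphi<\pi/2$. We say that $\mu$ is *balanced at* $w$ if

$$\int\frac{\lambda-\rho^2}{|w+\lambda|^2}\,\mu(d\lambda)=0.$$

Since $\operatorname{Im}G_\mu(w)$ is this integral times $\operatorname{Im}w/|1+w|^2$, balance means that $v=G_\mu(w)$ is real. Taking real parts then gives

$$v=\rho^2\int\frac{\mu(d\lambda)}{|w+\lambda|^2}.\tag{8}$$

So, if $\mu\ne0$, then $\omega=\rho^2\mu/(v|w+\lambda|^2)$ is a probability measure with mean $\rho^2$. Write $E$ for expectation under $\omega$, and for $x>0$ put

$$A_\pm(x)=\frac{x}{\rho^2(1+x)}\,E\,\frac{(\lambda\pm\rho)^2}{\lambda+x}.$$

**Lemma 1:** Let $\mu\neq0$ be a finite positive measure on $[e^{-\varepsilon},e^\varepsilon]$, balanced at $w$, and let $x_*>0$ maximize $G_\mu$. Then

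$$C(\mu)/v=\cos^2\varphi+\eta\sin^2\varphi,\qquad\text{where } 0\le A_-(\rho)\le\eta\le A_-(x_*)\le\delta^2.$$

In particular $v>C(\mu)$, and

$$\frac{C(\mu)}{1-\kappa^{-2}\sin^2\varphi}\le v\le\frac{C(\mu)}{\cos^2\varphi}.\tag{9}$$

**Proof:** Since $|w+\lambda|^2=(\lambda+\rho)^2\cos^2\varphi+(\lambda-\rho)^2\sin^2\varphi$, we have

$$G_\mu(x)/v=A_+(x)\cos^2\varphi+A_-(x)\sin^2\varphi.$$

From $E\lambda=\rho^2$ we get $A_+(\rho)=1$. From $(\lambda+\rho)^2\le(\lambda+x)(\lambda+\rho^2/x)$ we get $A_+(x)\le1$. Taking $x=\rho$ and $x=x_*$ gives $A_-(\rho)\le\eta\le A_-(x_*)$.

It remains to bound $A_-$. Put $a=2\cosh\varepsilon$ and $q=x^2+ax+1$. On the support of $\mu$ we have $\lambda^2-a\lambda+1\le0$, so $1/(\lambda+x)\le(x+a-\lambda)/q$. Therefore

$$E\,\frac{(\lambda-\rho)^2}{\lambda+x}=\rho^2-2\rho-x+E\,\frac{(\rho+x)^2}{\lambda+x}\le\rho^2-2\rho-x+\frac{(\rho+x)^2(x+a-\rho^2)}{q}.$$

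Expanding,

$$A_-(x)\le\frac xq\Big[a-\frac{(\rho^2+2\rho^{-1}-1)+x(\rho^{-2}+2\rho-1)}{1+x}\Big].$$

Both expressions in parentheses are at least $2$, by the arithmetic-geometric mean inequality. Thus $A_-(x)\le(a-2)x/q\le(a-2)/(a+2)=\delta^2$. Finally, (9) follows from $1-\delta^2=\kappa^{-2}$. ∎

## III. AN INTEGRAL FOR THE ERROR PROBABILITY

We first record the boundary values of $F$ on $H$.

- On the real interval where all $D_k>0$, $F$ is real and strictly concave. It is positive exactly on $(0,1)$, and it has a nondegenerate maximum $C$ at a point $\sigma\in(0,1)$.
- At a zero of some $D_k$, $F$ tends to $\infty$.
- At every other real point, $\operatorname{Im}F$ is a nonzero multiple of $\pi/2$.

For large $|s|$,

$$F(s)=-bs^2+\ell s+\tfrac{n'}2\log|s|+O(1),\tag{10}$$

where $b\ge0$, $\ell$ is real, $n'=\#\{k:\lambda_k\neq1\}$ and $b+n'>0$. So $F$ also tends to $\infty$ at infinity.

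**Lemma 2:** Let $\Omega\subset\mathbb C$ be a connected open set that contains $(C,\infty)$ and contains no boundary value of $F$. Then each $\zeta\in\Omega$ has exactly one preimage $T(\zeta)$ in $H$, and $T$ is holomorphic.

**Proof:** $F$ is continuous from $\overline H\cup\{\infty\}$ to the Riemann sphere, and its boundary values avoid $\Omega$. So the number of preimages in $H$, counted with multiplicity, is constant on $\Omega$.

By Lemma 1, $F$ omits $(-\infty,C]$ on $H$, so $\sigma$ is the only point of $\overline H$ where $F=C$. For $v$ slightly above $C$, all roots of $F=v$ in $\overline H$ are therefore near $\sigma$. The roots near $\sigma$ form one nonreal conjugate pair, so the constant is $1$. ∎

The slit strip $\Omega_0=\{|\operatorname{Im}\zeta|<\pi/2\}\setminus(-\infty,C]$ always satisfies the hypothesis. For $v>C$ write $s_v=T(v)$ and $s_v/(1-s_v)=\rho e^{2i\varphi(v)}$. These are exactly the points at which $\mu$ is balanced.

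**Lemma 3:**

$$P=\frac1\pi\int_C^\infty\varphi(v)\,e^{-v}\,dv.\tag{11}$$

**Proof:** We have $\min(1,e^x)=\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}\frac{e^{sx}\,ds}{s(1-s)}$. Putting $x=h$ and integrating against $p_1/2$ gives

$$P=\frac1{2\pi}\operatorname{Im}\int_\sigma^{\sigma+i\infty}e^{-F(s)}\frac{ds}{s(1-s)}.$$

We move the path to the curve $s_v$, which starts at $\sigma$.

This curve tends to infinity. Indeed, $v(1+w)/w=\int d\mu/(w+\lambda)$, so the Cauchy–Schwarz inequality and (8) give $|1+w|^2\le\mu(\mathbb R)/v$. Also $1-s=1/(1+w)$.

Join the two paths by an arc of the circle $|s|=R$ in $H$. At both ends of the arc, $|e^{-F}|\le1$. By (10), on this circle $-\operatorname{Re}F$ is a convex function of $\operatorname{Re}s$ up to a term bounded uniformly in $R$. So $e^{-F}$ is bounded on the arc, and the arc contributes $O(1/R)$.

Since $ds/(s(1-s))=d\log w$, we obtain $P=\frac1\pi\int e^{-v}d\varphi(v)$. Integration by parts gives (11). ∎

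Two examples will serve for comparison.

*Equal covariances.* Here $P=Q(\sqrt{2C})$, and by Lemma 1 the angle is $\varphi_0(v)=\arccos\sqrt{C/v}$. Thus

$$Q(\sqrt{2C})=\frac1\pi\int_C^\infty\varphi_0(v)e^{-v}dv=\frac1\pi\int_0^{\pi/2}e^{-C/\cos^2\chi}\,d\chi.\tag{12}$$

*The extremal problem.* For $\varepsilon>0$ and $m\ge0$ take

$$n=2,\qquad\lambda_1=e^{\varepsilon},\quad\lambda_2=e^{-\varepsilon},\qquad d_k^2=4\kappa m\sqrt{\lambda_k}.\tag{13}$$

With $N=1+4(\kappa^2-1)s(1-s)$ and $M=m/\delta^2$, formula (1) becomes

$$F_*(s)=\tfrac12\log N+M(1-1/N).$$

The Chernoff information is $F_*(\frac12)=\log\kappa+m$. On the line $\operatorname{Re}s=\frac12$ we have $w=e^{2i\varphi}$, and $F_*$ takes the real value

$$V_m(\varphi)=\frac12\log\frac{\kappa^2-\sin^2\varphi}{\cos^2\varphi}+\frac{m}{1-\kappa^{-2}\sin^2\varphi}.\tag{14}$$

This increases from $\log\kappa+m$ to $\infty$. Its inverse $\varphi_*(v)$ is therefore the angle in (11) for this problem. The substitution $\sin\varphi=\kappa\sin\chi$ shows that the probability of error is

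$$\frac1\pi\int_0^{\pi/2}e^{-V_m(\varphi)}d\varphi=\frac1\pi\int_0^{\arcsin(1/\kappa)}e^{-m/\cos^2\chi}\,d\chi.\tag{15}$$

## IV. THE LARGEST ERROR PROBABILITY

The comparison with (13) rests on two special cases, which can be treated by conformal mapping.

**Lemma 4:** Let $\varepsilon>0$. Consider a problem with Chernoff information $C=\log\kappa+m$, and suppose that either

(a) $m=0$, with no restriction on $n$ or the $\lambda_k$; or

(b) $m>0$, $n=1$ and $1\le\lambda_1\le e^\varepsilon$.

Then $v\ge V_m(\varphi(v))$ for all $v>C$.

**Proof:** We first find a set $\Omega$ that satisfies the hypothesis of Lemma 2 and contains $F_*(H)$. For $s\in H$, the variable $N$ lies in $\mathbb C\setminus(-\infty,\kappa^2]$. In case (a) we may therefore take $\Omega=\Omega_0$.

In case (b) put

$$v_*=\min_{y>0}\Big[\tfrac12\log y+M\Big(1+\frac1y\Big)\Big]=\tfrac12\log(2M)+M+\tfrac12,$$

and let $\Omega$ be the plane with the three rays $(-\infty,C]$ and $[v_*,\infty)\pm i\pi/2$ removed.

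By Lemma 1, $F_*(H)$ misses the first ray. Suppose $\operatorname{Im}F_*=\pm\pi/2$, and write $|\arg N|=\pi-t$ with $0<t<\pi$. Then $|N|=2M\sin t/t$, and

$$\operatorname{Re}F_*=\tfrac12\log(2M)+M+\tfrac12\Big[\log\frac{\sin t}t+t\cot t\Big]<v_*.$$

Hence $F_*(H)\subset\Omega$.

Next we check the boundary values of $F$. Write $\beta=\lambda_1$. Nonreal boundary values occur only if $\beta>1$, at points where $D_1=-y<0$. There $\operatorname{Im}F=-\pi/2$ and

$$\operatorname{Re}F=\frac12\log y+\frac{(1+y)\log\beta}{2(\beta-1)}+\frac{d_1^2(\beta+y)(1+y)}{2y(\beta-1)^2}\ge\frac12\log y+\frac{\beta d_1^2}{2(\beta-1)^2}\Big(1+\frac1y\Big).$$

The continuous part of $\mu$ is dominated by the measure of (13) with $m=0$, whose Chernoff information is $\log\kappa$. By subadditivity, $m\le d_1^2/(2(1+\sqrt\beta)^2)$. Also $\delta\ge(\beta-1)/(\beta+1)$ and $\beta+1\le\sqrt\beta(1+\sqrt\beta)$. Therefore

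$$M\le\frac{d_1^2(\beta+1)^2}{2(1+\sqrt\beta)^2(\beta-1)^2}\le\frac{\beta d_1^2}{2(\beta-1)^2}.$$

So $\operatorname{Re}F\ge v_*$ at these points, and Lemma 2 applies to $\Omega$.

In both cases, then, $f=T\circ F_*$ is a holomorphic map of $H$ into $H$. Let $\theta(s)=\arg(s/(1-s))\in(0,\pi)$. This harmonic function has boundary values $0$ on $(0,1)$ and $\pi$ outside $[0,1]$.

As $s$ tends to a point of $(0,1)$, $F_*(s)$ tends to a value in $(0,C]$. The function $F$ takes such values in $\overline H$ only on $(0,1)$. So all limit points of $f(s)$ lie in $(0,1)$, and $\theta(f(s))\to0$.

The bounded harmonic function $\theta\circ f-\theta$ thus has upper limit at most $0$ at every real point other than $0$ and $1$. By the maximum principle, $\theta\circ f\le\theta$ on $H$. At the point of $\operatorname{Re}s=\frac12$ where $F_*=v$, this reads $\varphi(v)\le\varphi_*(v)$. Since $V_m$ is increasing, the lemma follows. ∎

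**Theorem 1:** Fix $C>0$ and $\varepsilon\ge0$, and put $\kappa_C=\min(\kappa,e^C)$. Consider all equal-prior Gaussian problems, in all dimensions, with Chernoff information $C$ and $|\log\lambda_k|\le\varepsilon$. Their probabilities of error fill exactly the interval $[Q(\sqrt{2C}),\,U(C,\varepsilon)]$, where

$$U(C,\varepsilon)=\frac1\pi\int_0^{\arcsin(1/\kappa_C)}\exp\Big(-\frac{C-\log\kappa_C}{\cos^2\chi}\Big)\,d\chi.$$

Every value in the interval is attained with $n\le2$.

**Proof:** By (9), $\varphi(v)\ge\varphi_0(v)$. So (11) and (12) give $P\ge Q(\sqrt{2C})$.

Now take (13) with $\kappa$ replaced by $\kappa'\in(1,\kappa_C]$ and $m=C-\log\kappa'$, and take equal covariances for $\kappa'=1$. By (12) and (15), the error depends continuously on $\kappa'$ and runs from $Q(\sqrt{2C})$ to $U(C,\varepsilon)$. In particular $Q(\sqrt{2C})\le U(C,\varepsilon)$.

It remains to prove $P\le U(C,\varepsilon)$, and we may assume that some $\lambda_k\ne1$.

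**CASE (1)** $C\le\log\kappa$.

Apply Lemma 4(a) with $e^C$ in place of $\kappa$. It gives $\varphi\le\varphi_*$, and the bound follows from (11) and (15).

**CASE (2)** $C>\log\kappa$.

By (11) and (15) it suffices to show that

$$v\ge V_{C-\log\kappa}(\varphi)\tag{16}$$

whenever $\mu$ is balanced at $w=\rho e^{2i\varphi}$ and $v=G_\mu(w)$. Fix such a $w$. Exchanging the classes replaces $\rho$ by $1/\rho$ and leaves $v,\varphi,C,\varepsilon$ unchanged, so we may assume $\rho\ge1$.

*Reduction to two dimensions.* Let $[\alpha,\beta]$ be the smallest interval containing $1$ and all the $\lambda_k$. Let $\mu^\circ$ have density $|\lambda-1|/(2\lambda)$ on $[\alpha,\beta]$. Then $\mu-\mu^\circ$ is a positive measure on $[\alpha,\beta]$.

Replace $(\mu-\mu^\circ)/|w+\lambda|^2$ by the measure on $\{\alpha,\beta\}$ with the same mass and first moment. This changes $\mu$ into a measure $\mu'$ equal to $\mu^\circ$ plus atoms at $\alpha$ and $\beta$. It is the measure of a two-dimensional problem. It is still balanced at $w$, and $G_{\mu'}(w)=v$ by (8).

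For each $x>0$, the function $|w+\lambda|^2/(\lambda+x)$ is convex in $\lambda$, being linear plus $|w-x|^2/(\lambda+x)$. Hence $G_{\mu'}(x)\ge G_\mu(x)$, and $C(\mu')\ge C$.

*Removal of mass from the two ends.* The measure

$$\nu=\frac{|\lambda-\rho^2|}{|w+\lambda|^2}\,\mu'$$

has equal masses on the two sides of $\rho^2$. Put $r_0=\nu([\alpha,1])$. For $0\le r\le r_0$, obtain $\mu^{(r)}$ from $\mu'$ by deleting $\nu$-mass $r$ at each end of the support. At each end we delete from the atom first, and then from the continuous part, moving inward.

The measure $\mu^{(r)}$ is balanced at $w$ and depends continuously on $r$. It has density $|\lambda-1|/(2\lambda)$ on an interval containing $1$, with possible atoms at the ends. So it is again the measure of a Gaussian problem, unless it is zero.

If $\rho=1$, then $\alpha<1<\beta$ and $\mu^{(r_0)}=0$. If $\rho>1$, then $\mu^{(r_0)}$ is the measure of a one-dimensional problem with eigenvalue in $(1,\beta]$.

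Since $C(\mu^{(0)})>\log\kappa$, one of two subcases occurs.

*Subcase (a):* $C(\mu^{(r)})=\log\kappa$ for some $r$. Put $\mu_{\rm I}=\mu^{(r)}$.

*Subcase (b):* $C(\mu^{(r_0)})>\log\kappa$. Put $\mu_{\rm I}=\mu^{(r_0)}$.

The corresponding part of Lemma 4 gives

$$G_{\mu_{\rm I}}(w)\ge V_{C(\mu_{\rm I})-\log\kappa}(\varphi).$$

The remainder $\mu_{\rm II}=\mu'-\mu_{\rm I}$ is a positive measure on $[e^{-\varepsilon},e^\varepsilon]$, possibly zero, and it is balanced at $w$. By (9),

$$G_{\mu_{\rm II}}(w)\ge\frac{C(\mu_{\rm II})}{1-\kappa^{-2}\sin^2\varphi}.$$

Add these two inequalities. Since $C(\mu_{\rm I})+C(\mu_{\rm II})\ge C(\mu')\ge C$, the form of (14) gives (16). ∎

## V. ACCURACY OF THE ASYMPTOTIC APPROXIMATION

Define

$$g(M)=\sqrt\pi\Big(\sqrt{M+\tfrac12}-\sqrt M\Big)-\int_0^1e^{-M/u^2}du,\qquad c_*=\frac1{2\pi}\max_{M\ge0}g(M).$$

The maximum exists and is positive, since $g(0)>0$ and $g(M)\to0$ as $M\to\infty$. Numerically, it occurs near $M=0.70$, and $c_*\approx0.0498$.

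**Theorem 2:** Every equal-prior Gaussian problem with $|\log\lambda_k|\le\varepsilon$ satisfies

$$0\le P-Q(\sqrt J/2)\le\frac\varepsilon5+\frac{\varepsilon^2}{32},\qquad 1\le\frac{P}{Q(\sqrt{2C})}\le\kappa e^{\varepsilon/2}.\tag{17}$$

As $\varepsilon\to0$, the supremum of $P-Q(\sqrt J/2)$ over these problems is $c_*\varepsilon+O(\varepsilon^2)$. For fixed $\varepsilon$, the maximum of $P/Q(\sqrt{2C})$ at given $C$ tends to $\kappa$ as $C\to\infty$.

**Proof:** Put $L=\log\kappa$, so that $L\le\varepsilon^2/8$. Since $x|Q'(x)|\le(2\pi e)^{-1/2}$, (6) gives

$$0\le Q(\sqrt{2C})-Q(\sqrt J/2)\le Q(\sqrt{2B})-Q(\sqrt J/2)\le\frac{L}{\sqrt{2\pi e}}\le\frac{\varepsilon^2}{32}.\tag{18}$$

Let $\varepsilon>0$ and $C=L+m$, with $m=M\delta^2\ge0$. By (12) and the substitution $\cos\chi=\delta u$,

$$U(C,\varepsilon)=Q(\sqrt{2m})-\frac\delta\pi\int_0^1\frac{e^{-M/u^2}}{\sqrt{1-\delta^2u^2}}\,du.\tag{19}$$

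As $P\le\frac12$, it follows for every $C$ that $P\le Q\big(\sqrt{2(C-L)_+}\big)$. Now use $|Q'|\le(2\pi)^{-1/2}$ and the standard bounds $x\le|Q'(x)|/Q(x)\le1+x$ for $x\ge0$. They give

$$P-Q(\sqrt{2C})\le\sqrt{L/\pi}\le\varepsilon/5,\qquad P/Q(\sqrt{2C})\le e^{L+\sqrt{2L}}\le\kappa e^{\varepsilon/2}.$$

With (18) and the lower bound in Theorem 1, this proves (17).

For fixed $\varepsilon$, the last term of (19) is $O(e^{-m/\delta^2})$, which is $o(Q(\sqrt{2m}))$ as $m\to\infty$. Also $Q(\sqrt{2m})/Q(\sqrt{2C})\to\kappa$. This proves the last assertion.

Now let $\varepsilon\to0$. Since $0\le1-e^{-t}\le\sqrt t$, we have, uniformly in $m\ge0$,

$$Q(\sqrt{2m})-Q(\sqrt{2C})=\frac1{2\sqrt\pi}\int_m^{m+L}\frac{e^{-t}}{\sqrt t}\,dt=\frac{\sqrt{m+L}-\sqrt m}{\sqrt\pi}+O(\varepsilon^2).$$

We also have $L=\delta^2/2+O(\delta^4)$ and $\delta=\varepsilon/2+O(\varepsilon^3)$. So (19) yields, uniformly in $M\ge0$,

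$$U(C,\varepsilon)-Q(\sqrt{2C})=\frac{\varepsilon}{2\pi}\,g(M)+O(\varepsilon^2).$$

The range $C<L$ is the case $M=0$ for a smaller $\varepsilon$, so it contributes at most $c_*\varepsilon+O(\varepsilon^2)$. The value $U$ is attained by Theorem 1, and (18) completes the proof. ∎

Theorem 2 concerns the worst problem. The next theorem gives the order of the error for each problem. We write $X\lesssim Y$ when $X$ is at most an absolute constant times $Y$, and $X\asymp Y$ when $X\lesssim Y\lesssim X$. The quantity $W$ is defined in (4).

**Theorem 3:** For every equal-prior Gaussian problem with $\max_k|\log\lambda_k|\le1$,

$$P-Q(\sqrt{2C})\asymp W\,C^{-3/2}e^{-C},\qquad\log\frac{P}{Q(\sqrt J/2)}\asymp W\,\big(1+J^{-3/2}\big).\tag{20}$$

**Proof:** Take $\varepsilon=\max_k|\log\lambda_k|$. If $\varepsilon=0$, all four expressions vanish, so assume $\varepsilon>0$. From the definition of $\mu$ and (6),

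$$C\asymp J\asymp\mu(\mathbb R)\gtrsim\varepsilon^2,\qquad W\asymp\int(\lambda-1)^2d\mu,\qquad\varepsilon^4\le W\lesssim\varepsilon^2C.$$

Also $\delta\asymp\varepsilon$ and $\delta^2<\frac14$.

Apply Lemma 1 at the point corresponding to $s_v$. Both $\rho$ and $x_*$ lie in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$, so $\eta\asymp E(\lambda-\rho)^2$. Because $E\lambda=\rho^2$,

$$E(\lambda-\rho)^2=\operatorname{Var}\lambda+\rho^2(\rho-1)^2\asymp\operatorname{Var}\lambda+(\rho^2-1)^2=E(\lambda-1)^2.$$

Put $v_0=C/(2\delta^2)$. Then $v_0-C\ge C/(4\delta^2)\gtrsim1$.

**CASE (1)** $C<v\le v_0$.

Here $\cos^2\varphi\ge C/v-\delta^2\ge C/(2v)\ge\delta^2$. Hence, on the support of $\mu$,

$$|w+\lambda|^2=(\lambda-\rho)^2+4\lambda\rho\cos^2\varphi\asymp\cos^2\varphi.$$

So $\omega\asymp\mu/\mu(\mathbb R)$, and $\eta\asymp W/C$.

Lemma 1 says that $\sin^2\varphi_0=(1-\eta)\sin^2\varphi$, that is,

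$$\sin(\varphi-\varphi_0)\sin(\varphi+\varphi_0)=\eta\sin^2\varphi.$$

Since $\sin\varphi\asymp\sin\varphi_0$ and $\cos\varphi\asymp\cos\varphi_0$, we get

$$\varphi-\varphi_0\asymp\eta\tan\varphi_0\asymp WC^{-3/2}\sqrt{v-C}.$$

This range therefore contributes $\asymp WC^{-3/2}e^{-C}$ to $\int(\varphi-\varphi_0)e^{-v}dv$.

**CASE (2)** $v>v_0$.

Here $0\le\varphi-\varphi_0\le\pi/2-\varphi_0\lesssim\delta$. The contribution is nonnegative and is

$$\lesssim\delta e^{-C}e^{-C/(4\delta^2)}\lesssim\delta^4C^{-3/2}e^{-C}\lesssim WC^{-3/2}e^{-C}.$$

With (11) and (12), the two cases prove the first relation in (20).

For the second, recall that $Q(\sqrt{2C})\asymp e^{-C}/(1+\sqrt C)$, and that $P/Q(\sqrt{2C})$ is bounded by (17). Hence

$$\log\frac{P}{Q(\sqrt{2C})}\asymp W\big(C^{-3/2}+C^{-1}\big).$$

By (7), $J/8-C\asymp W$. Since $|Q'(x)|/Q(x)\asymp1+x$ for $x\ge0$,

$$\log\frac{Q(\sqrt{2C})}{Q(\sqrt J/2)}\asymp W\big(C^{-1/2}+1\big).$$

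Adding the last two relations completes the proof. ∎

**Corollary:** Let any sequence of equal-prior Gaussian problems be given, and let $\varepsilon=\max_k|\log\lambda_k|$, with no bound assumed. Then

(a) $P-Q(\sqrt J/2)\to0$ if and only if $\min(\varepsilon,P)\to0$;

(b) $P/Q(\sqrt J/2)\to1$ if and only if $W\to0$.

**Proof:** By (7), if $\varepsilon$ is bounded away from $0$, then so is $J/8-C$.

(a) Sufficiency follows from (17) and $P-Q(\sqrt J/2)\le P$. Conversely, suppose $\varepsilon$ and $P$ both stay away from $0$ along a subsequence. Then $C$ is bounded, by Chernoff's bound $P\le\frac12e^{-C}$. So $Q(\sqrt{2C})-Q(\sqrt J/2)$ stays away from $0$, and $P\ge Q(\sqrt{2C})$.

(b) If $W\to0$, then $\varepsilon\to0$ and $WJ^{-3/2}\lesssim\varepsilon$, so (20) gives the limit. Conversely,

$$\frac{P}{Q(\sqrt J/2)}\ge\frac{Q(\sqrt{2C})}{Q(\sqrt J/2)}\ge e^{J/8-C}.$$

If the left side tends to $1$, then $\varepsilon\to0$, and (20) forces $W\to0$. ∎

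Thus Jones's hypothesis is necessary whenever the error probability stays away from zero, but it does not ensure relative accuracy. For example, take $d=0$ and $\lambda_k=1+n^{-1/8}$. Then $\varepsilon\to0$, yet $\log\big(P/Q(\sqrt J/2)\big)\asymp\sqrt n$. By (17), the approximation $Q(\sqrt{2C})$ is relatively accurate along every sequence with $\varepsilon\to0$.

Jones also observed that the Bhattacharyya distance may be used in place of the divergence. By (18), the sharp estimate (3) holds with the same constant $c_*$ when $J$ is replaced by $8B$ or by $8C$.

## REFERENCES

[1] L. K. Jones, "Some remarks on the Gaussian discriminant," Technical Note 1980-47, MIT Lincoln Laboratory (1980).

[2] T. Marill and D. M. Green, "On the effectiveness of receptors in recognition systems," IEEE Trans. Inform. Theory 9 (1963), 11–17.

[3] N. L. Hjort, *Notes on the Theory of Statistical Symbol Recognition*, Norwegian Computing Centre Report 778 (1986); arXiv:2606.11726.

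[4] M. Aoshima and K. Yata, "High-dimensional quadratic classifiers in non-sparse settings," arXiv:1503.04549.

[5] L. Devroye, A. Mehrabian and T. Reddad, "The total variation distance between high-dimensional Gaussians with the same mean," arXiv:1810.08693.

[6] J. Arbas, H. Ashtiani and C. Liaw, "Polynomial time and private learning of unbounded Gaussian mixture models," arXiv:2303.04288.

[7] A. Bhattacharyya, W. Feng and P. Srivastava, "Approximating the total variation distance between Gaussians," arXiv:2503.11099.

[8] S. O. Rice, "Distribution of quadratic forms in normal random variables—evaluation by numerical integration," SIAM J. Sci. Statist. Comput. 1 (1980), 438–448.

[9] M. Kwaśnicki, "Fluctuation theory for Lévy processes with completely monotone jumps," arXiv:1811.06617.

[10] J. W. Craig, "A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations," Proc. IEEE MILCOM (1991), 571–575.

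[11] I. Nourdin and G. Peccati, "The optimal fourth moment theorem," Proc. Amer. Math. Soc. 143 (2015), 3123–3133.
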